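\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\textbf{Short Proofs and a Correction for\\ Always-Valid High-Dimensional Dynamic Pricing}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A pricing policy that may be stopped at any moment needs guarantees that hold at all horizons at once. Wang, Wang, Sun and Cheng state two such guarantees for their \texttt{OORMLP} policy: an envelope for the estimation error, and a logarithmic regret bound deduced from it. We prove the regret bound directly, under the original hypotheses and with a smaller constant, by one summation by parts and one use of Ville's inequality. The envelope is not needed, and we show that it is false as stated. We prove a corrected envelope in a few lines and show that both corrections are necessary. The original design hypothesis turns out to be satisfiable only in dimension one. We therefore also prove the regret bound for the unchanged policy in every dimension, after a burn-in period and under a comparison condition on the contexts.
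\end{abstract}

\section{Introduction}

An online seller learns what customers will pay by posting prices and seeing which are accepted. When products have many features and few of them matter, it is natural to refit an $\ell_1$-penalized likelihood after each offer. The seller also watches the results and decides from them when to stop. A guarantee for a horizon fixed in advance does not cover this practice.

Wang, Wang, Sun and Cheng \cite{WWSC} address the problem with the optimistic online regularized maximum likelihood pricing (\texttt{OORMLP}) policy. Their analysis has three stages. Their Lemma 1 bounds the score at all times, their Theorem 1 turns this into an envelope for the estimation error, and their Theorem 2 sums the envelope into a regret of order $\log T$. Regret, however, depends only on the sum of the squared errors. This raises a question: \textit{can the sum be controlled at every horizon without first controlling each of its terms?}

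\subsection{Our contributions}

The answer is yes. The direct route is also needed for correctness, because the stated termwise bounds fail. We make three contributions.

\begin{enumerate}
\item Methodologically, we prove the regret theorem of \cite{WWSC} at its stated strength, with $140$ in place of $256$ (Theorem \ref{thm:regret}). The proof uses no score envelope, no union bound and no oracle inequality. Part of its brevity comes from the observation that the hypothesis of that theorem forces $d=1$.

\item Conceptually, we show that Theorem 1 of \cite{WWSC} \emph{cannot be proved as stated}. It omits an iterated logarithm and has the wrong power of the restricted eigenvalue (Proposition \ref{prop:false}). Theorem \ref{thm:oracle} makes these two corrections and holds in every dimension.

\item Theoretically, we recover the intended high-dimensional regret bound under hypotheses that can be met when $d\ge2$ (Theorem \ref{thm:high}). Up to a horizon exponential in $d/\alpha$, this is an immediate consequence of Theorem \ref{thm:oracle}. Covering all horizons takes a longer argument, which we do not offer as a simplification.
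\end{enumerate}

The proofs of \cite{WWSC} are in a supplement that is not part of the arXiv text and that we have not seen. Our comparisons refer to the statements and the line of argument in their Section 5.

\subsection{Related literature}

\textbf{Feature-based pricing.} The model, the penalized likelihood and the quadratic bound on lost revenue come from Javanmard and Nazerzadeh \cite{JN}, whose policy restarts on doubling episodes. Xu and Wang \cite{XW} obtain regret $O(d\log T)$ without sparsity.

\medskip\noindent
\textbf{Penalized estimation.} The cone argument in Theorem \ref{thm:oracle} is standard \cite{BRT}. Bellec, Lecu\'e and Tsybakov \cite{BLT} showed that one Lasso penalty can serve every confidence level, and inequality \eqref{eq:split} below is a martingale version of their idea. We derive it by the random lattice rounding of Barron, Huang, Li and Luo \cite{BHLL}; see also \cite{CB}.

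\medskip\noindent
\textbf{Time-uniform concentration.} Lemma \ref{lem:score} uses geometric epochs in the manner of Darling and Robbins \cite{DR} and Howard et al.\ \cite{HRMS}, and we claim no novelty for that method. Anytime bounds are studied for M-estimators in \cite{BDS} and for the group Lasso in \cite{KEKP}. The closest predecessor of our proof of Theorem \ref{thm:regret} is the recursion of Lai and Wei \cite{LW} for the self-normalized square $S_t^2/V_t$; see \cite{CQRZ} for recent scale-invariant bounds in dimension one. We change their weight $V_t^{-1}$ to $V_t^{-1}+V_t^{-2}$, so that its decrements dominate the one-step prediction errors.

\section{The dynamic pricing problem}

This section recalls the model of \cite{WWSC}. Section \ref{sec:model} describes the market values, and Section \ref{sec:price} the prices and the regret.

\subsection{Market value model}\label{sec:model}

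At step $t$ the seller sees a context $x_t\in\mathbb R^d$ with $\|x_t\|_\infty\le1$ and posts a price $p_t$. The market value is $v_t=\langle\theta_0,x_t\rangle+\eta_t$, where $\|\theta_0\|_1\le W$ and $\theta_0$ has at most $s_0\ge1$ nonzero entries. The seller observes $y_t=+1$ if $p_t\le v_t$, and $y_t=-1$ otherwise. Contexts may depend on the past, and we take $x_1\ne0$.

Let $\mathcal D_t$ be the $\sigma$-field generated by $(x_s,p_s,y_s)_{s\le t}$, and let $\mathcal H_t$ be generated by $\mathcal D_t$, $x_{t+1}$ and $p_{t+1}$. Given $\mathcal H_{t-1}$, the noise $\eta_t$ has a known log-concave law with distribution function $F_t$ and density $f_t$. We write $u,l>0$ for the steepness and flatness constants $u_W,l_W$ of \cite{WWSC}. Thus, on $[-3W,3W]$,
\begin{equation}\label{eq:ul}
|\psi'|\le u\quad\text{and}\quad\psi''\le-l
\qquad\text{for }\psi=\ln F_t\text{ and }\psi=\ln(1-F_t).
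\end{equation}
On this interval $(\ln F_t)'$ stays in $[0,u]$ and falls by at least $6Wl$. Hence $W\le u/(6l)$.

\subsection{Pricing function and regret}\label{sec:price}

The expected revenue at price $p$ is $r_t(p)=p\,(1-F_t(p-\langle\theta_0,x_t\rangle))$. Its maximizer is $p_t^*=g_t(\langle\theta_0,x_t\rangle)$, where $g_t(v)=v+\varphi_t^{-1}(-v)$ and $\varphi_t(z)=z-(1-F_t(z))/f_t(z)$. Log-concavity gives $\varphi_t$ slope at least $1$, so $g_t$ is $1$-Lipschitz. Three conventions are left implicit in the regret theorem of \cite{WWSC}, and we fix them as follows.

\begin{enumerate}
\item The pricing function is $g_t$, as in their Example 2.1. Posted and optimal prices lie in $[-2W,2W]$, which is what makes $[-3W,3W]$ the relevant interval in \eqref{eq:ul}.
\item The constant $C$ bounds $|r_t''|$ on $[-2W,2W]$. By \eqref{eq:ul} we have $f_t\le u$ and $|f_t'|\le u^2$, so $C=2u+2Wu^2$ always works.
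\item The regret is $R_T=\sum_{t\le T}\rho_t$, where $\rho_t=r_t(p_t^*)-r_t(p_t)$. They define regret as an expectation but bound it with high probability. Theorem \ref{thm:regret} covers both readings, for every admissible $\theta_0$.
\end{enumerate}

\section{The \texttt{OORMLP} policy and its stated guarantees}

This section fixes notation for the policy and records the two statements under study.

\subsection{Online Lasso procedure}

Fix $\alpha\in(0,1)$ and put
\[
A=\ln\frac{2d}{\alpha}\ge\ln2,\qquad V_t=\sum_{s\le t}x_sx_s^\top,\qquad M_t=\max_j(V_t)_{jj}\le t,\qquad \|v\|_{V_t}^2=v^\top V_tv .
\]
Let $\mathcal L_t$ be the average negative log-likelihood of $y_1,\dots,y_t$. Let $\widehat\theta_t$ minimize $\mathcal L_t(\theta)+\lambda_t\|\theta\|_1$ over $\|\theta\|_1\le W$, and write $\Delta_t=\widehat\theta_t-\theta_0$ and $\Lambda_t=t\lambda_t$. The \texttt{OORMLP} policy uses the schedule
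\begin{equation}\label{eq:orig}
\Lambda_t=4u\sqrt{2AM_t}
\end{equation}
and posts $p_{t+1}=g_{t+1}(\langle\widehat\theta_t,x_{t+1}\rangle)$. Since $r_t'(p_t^*)=0$, Taylor's theorem gives $\rho_t\le\frac C2(p_t-p_t^*)^2$. Therefore
\begin{equation}\label{eq:loss}
\rho_t\le8CW^2\le\frac{2Cu^2}{9l^2},\qquad
\rho_{t+1}\le\frac C2\langle x_{t+1},\Delta_t\rangle^2\qquad(t\ge1).
\end{equation}

\subsection{Error envelope and regret bound}

\begin{definition}
Let $\mathcal K$ be the set of $v$ such that $\|v_{J^c}\|_1\le3\|v_J\|_1$ for some $J$ with $|J|\le s_0$. Given a non-random $\phi_t>0$, the \textbf{restricted eigenvalue condition} $\mathrm{RE}_t$ says that $\|v\|_{V_t}^2\ge t\phi_t^2\|v\|_2^2$ for all $v\in\mathcal K$.
\end{definition}

Both theorems of \cite{WWSC} assume $\mathrm{RE}_t$ for every $t\le T$, where $T$ is a possibly unbounded stopping time. Their Theorem 1 asserts that
\begin{equation}\label{eq:claim}
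\Prob\Big(\exists t\le T:\ \|\Delta_t\|_2^2\ge\frac{16s_0\lambda_t^2}{l^2\phi_t^2}\Big)\le\alpha .
\end{equation}
Their Theorem 2 asserts that, with probability at least $1-\alpha$,
\[
R_T\le\frac{256\,Cs_0u^2}{l^2\min_{t\le T}\phi_t^2}\,A\ln T .
\]
The right side vanishes at $T=1$, so $T\ge2$ is understood.

\begin{remark}[On the design hypothesis]\label{rem:d1}
Condition $\mathrm{RE}_1$ forces $d=1$. If $d\ge2$, some nonzero $v$ supported on the first two coordinates is orthogonal to $x_1$. Taking $J$ to be the index of its larger entry shows that $v\in\mathcal K$, although $\|v\|_{V_1}=0$. For this reason Theorems \ref{thm:oracle} and \ref{thm:high} do not require $\mathrm{RE}_t$ at early times.
\end{remark}

\section{Always-valid error and regret bounds}

This section states our results. Section \ref{sec:scheme} adjusts the regularization, Section \ref{sec:oracle} corrects the error envelope, and Section \ref{sec:regret} bounds the regret of the original policy. The appendices give complete proofs. A reader who wants only the regret theorem needs Appendices \ref{app:tools} and \ref{app:regret}.

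\subsection{A valid regularization scheme}\label{sec:scheme}

Let $k_t=1+\lfloor\log_4(M_t/M_1)\rfloor$ and $A_k=\max\{A,\ln k\}$. The corrected schedule is
\begin{equation}\label{eq:new}
\Lambda_t=4u\sqrt{2A_{k_t}M_t}.
\end{equation}
It equals \eqref{eq:orig} as long as $k_t\le2d/\alpha$. For $d=10$, $\alpha=0.05$ and $\|x_1\|_\infty=1$, this includes every $t<4^{400}$.

\begin{lemma}[Score envelope]\label{lem:score}
Under any pricing rule, with probability at least $1-\alpha$,
\[
\|t\nabla\mathcal L_t(\theta_0)\|_\infty\le2u\sqrt{2A_{k_t}M_t}\qquad\text{for all }t\ge1 .
\]
\end{lemma}

\subsection{Time-uniform oracle inequality}\label{sec:oracle}

\begin{theorem}[Corrected error envelope]\label{thm:oracle}
Let $d$ be arbitrary. With probability at least $1-\alpha$, at every $t$ for which \eqref{eq:new} and $\mathrm{RE}_t$ hold, we have $\Delta_t\in\mathcal K$ and
\[
\frac1t\|\Delta_t\|_{V_t}^2\le\frac{9s_0\lambda_t^2}{4l^2\phi_t^2},
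\qquad
\|\Delta_t\|_2^2\le\frac{9s_0\lambda_t^2}{4l^2\phi_t^4}.
\]
\end{theorem}

Thus a bound of the form \eqref{eq:claim} is right for the in-sample prediction error, once the schedule contains an iterated logarithm. The Euclidean error costs a second factor $\phi_t^{-2}$. Neither change can be avoided.

\begin{proposition}[Counterexamples]\label{prop:false}
Take $d=s_0=1$, $\theta_0=1$, $W=2$, independent standard logistic noise, and $x_t\equiv a\in(0,1]$. Then $\mathrm{RE}_t$ holds for all $t$ with $\phi_t=a$.
\begin{enumerate}
\item[(i)] If $t\lambda_t^2=o(\ln\ln t)$, then $\limsup_t|\Delta_t|/\lambda_t=\infty$ almost surely. In particular, under \eqref{eq:orig} the probability in \eqref{eq:claim} equals $1$ for some finite stopping time, and tends to $1$ along deterministic horizons.
\item[(ii)] Under either \eqref{eq:orig} or \eqref{eq:new}, $\Prob(\Delta_t^2\ge4\lambda_t^2/\phi_t^4)\ge4/5$ for all large $t$. For $a=l/3$ and $\alpha<4/5$, this contradicts \eqref{eq:claim} already at a single fixed time.
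\end{enumerate}
\end{proposition}

\subsection{Regret analysis of the original policy}\label{sec:regret}

\begin{theorem}[Regret of \texttt{OORMLP}]\label{thm:regret}
Use the original schedule \eqref{eq:orig}. Let $T\ge2$ be a finite stopping time, and suppose that $\mathrm{RE}_t$ holds for all $t\le T$. Then, with probability at least $1-\alpha$,
\[
R_T\le\frac{140\,Cs_0u^2}{l^2\min_{t\le T}\phi_t^2}\,\ln\Big(\frac{2d}{\alpha}\Big)\ln T .
\]
One event serves all such $T$. The inequality also holds with expectations on both sides.
\end{theorem}

Theorem \ref{thm:regret} is consistent with Proposition \ref{prop:false}(i). The envelope concerns the supremum of $t\Delta_t^2$, which is infinite, while the regret concerns its average on a logarithmic time scale.

When $d\ge2$, the next context may point in a direction that past contexts have covered poorly. We measure this by a number $\Gamma\ge1$ such that
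\begin{equation}\label{eq:gamma}
M_t\,\E[\langle x_{t+1},v\rangle^2\mid\mathcal D_t]\le\Gamma\|v\|_{V_t}^2\qquad\text{for all }v\in\mathcal K .
\end{equation}

\begin{theorem}[Regret in every dimension]\label{thm:high}
Use the original schedule \eqref{eq:orig} and fix $t_0\ge1$. Call $T>t_0$ admissible if $\mathrm{RE}_t$ and \eqref{eq:gamma} hold for $t_0\le t\le T$. Consider the inequality
\[
\sum_{t=t_0+1}^T\E[\rho_t\mid\mathcal D_{t-1}]\le\frac{c\,\Gamma Cs_0u^2}{l^2\min_{t_0\le t\le T}\phi_t^2}\,\ln\Big(\frac{2d}{\alpha}\Big)\ln T .
\]
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha$, it holds with $c=90$ for all admissible $T$ with $k_T\le2d/\alpha$.
\item[(b)] With probability at least $1-\alpha$, it holds with an absolute constant $c$ for all admissible $T$.
\end{enumerate}
\end{theorem}

By \eqref{eq:loss}, the first $t_0$ steps add at most $8CW^2t_0$.

\begin{remark}[On the size of $\Gamma$]
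For $d=1$, condition \eqref{eq:gamma} holds with $\Gamma=1$. For arbitrary contexts, $\mathrm{RE}_t$ implies it with $\Gamma=16s_0/\phi_t^2$, because $\|v\|_1^2\le16s_0\|v\|_2^2$ on $\mathcal K$. Finally, suppose each context is drawn independently of the past, with second moment matrix $\Sigma$ of restricted eigenvalue $\kappa$. Whenever the entries of $V_t/t-\Sigma$ are at most $\kappa/(32s_0)$ in absolute value, the same norm bound gives $\phi_t^2=\kappa/2$ and $\Gamma=2$. Part (a) then has constant $c\Gamma=180$.
\end{remark}

\appendix

\section{Two basic inequalities}\label{app:tools}

\textbf{The score.} Differentiating the likelihood gives
\[
S_t:=-t\nabla\mathcal L_t(\theta_0)=\sum_{s\le t}\xi_sx_s,\qquad
\xi_s=\begin{cases}f_s/(1-F_s)&\text{if }y_s=+1,\\-f_s/F_s&\text{if }y_s=-1,\end{cases}
\]
where $f_s$ and $F_s$ are evaluated at $p_s-\langle\theta_0,x_s\rangle$. The two cases have conditional probabilities $1-F_s$ and $F_s$. So $\E[\xi_s\mid\mathcal H_{s-1}]=0$, and $|\xi_s|\le u$ by \eqref{eq:ul}.

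If $h_s$ is $\mathcal H_{s-1}$-measurable, convexity gives $\E[e^{h_s\xi_s/u}\mid\mathcal H_{s-1}]\le\cosh h_s\le e^{h_s^2/2}$. Ville's inequality \cite{V} says that a nonnegative supermartingale started at $1$ ever reaches $e^b$ with probability at most $e^{-b}$. Hence
\begin{equation}\label{eq:ville}
\Prob\Big(\exists t:\ \sum_{s\le t}\Big(\frac{h_s\xi_s}{u}-\frac{h_s^2}{2}\Big)\ge b\Big)\le e^{-b}.
\end{equation}
For sums that start after a stopping time $\sigma$, the same holds conditionally on $\mathcal H_\sigma$. If the process ends at $T$, we set $x_t=0$ and $\xi_t=0$ for $t>T$.

\medskip\noindent
\textbf{The estimator.} Moving from $\widehat\theta_t$ towards $\theta_0$ is feasible and cannot lower the objective. Thus $\langle t\nabla\mathcal L_t(\widehat\theta_t),\Delta_t\rangle\le\Lambda_t(\|\theta_0\|_1-\|\widehat\theta_t\|_1)$. By \eqref{eq:ul}, $t\nabla^2\mathcal L_t\succeq lV_t$ on the feasible ball, so the left side is at least $l\|\Delta_t\|_{V_t}^2-\langle S_t,\Delta_t\rangle$. With $J$ the support of $\theta_0$, the triangle inequality gives
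\begin{equation}\label{eq:basic}
l\|\Delta_t\|_{V_t}^2\le\langle S_t,\Delta_t\rangle+\Lambda_t\big(\|\Delta_{t,J}\|_1-\|\Delta_{t,J^c}\|_1\big).
\end{equation}

Below, $H_T=\sum_{t\le T}1/t$. For $T\ge2$ we have $H_T\le1+\ln T\le\frac52\ln T$.

\section{Proofs of Lemma \ref{lem:score} and Theorem \ref{thm:oracle}}

\begin{proof}[Proof of Lemma \ref{lem:score}]
If $r/2\le\sqrt M\le r$, then $M+r^2/2\le\frac32r\sqrt M$. Equivalently, for $b>0$,
\begin{equation}\label{eq:line}
\frac{\gamma M}{2}+\frac b\gamma\le\frac32\sqrt{bM}\qquad\text{for }\gamma=\frac{2\sqrt b}{r}.
\end{equation}
For each $k\ge1$ take $r=2^k\sqrt{M_1}$ and $b=3A_k$, and apply \eqref{eq:ville} to $h_s=\pm\gamma x_{s,j}$ for each coordinate $j$. The total failure probability is at most
\[
2d\sum_{k\ge1}\max\{2d/\alpha,k\}^{-3}\le\alpha\sum_{k\ge1}\max\{2,k\}^{-2}<\alpha .
\]
Outside the failure event, \eqref{eq:line} with $k=k_t$ gives $\|S_t\|_\infty\le\frac32u\sqrt{3A_{k_t}M_t}\le2u\sqrt{2A_{k_t}M_t}$.
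\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
On the event of Lemma \ref{lem:score} we have $\|S_t\|_\infty\le\Lambda_t/2$, so \eqref{eq:basic} yields
\[
0\le l\|\Delta_t\|_{V_t}^2\le\tfrac12\Lambda_t\big(3\|\Delta_{t,J}\|_1-\|\Delta_{t,J^c}\|_1\big).
\]
Hence $\Delta_t\in\mathcal K$, and
\[
l\phi_t^2\|\Delta_t\|_2^2\le\frac lt\|\Delta_t\|_{V_t}^2\le\frac32\lambda_t\sqrt{s_0}\,\|\Delta_t\|_2 .
\]
The outer terms give the bound on $\|\Delta_t\|_2$. Substituting it on the right gives the other bound.
\end{proof}

\section{Proof of Proposition \ref{prop:false}}

Here $F(z)=1/(1+e^{-z})$ and $f=F(1-F)$, so $u=F(6)$ and $l=f(6)$. The price $g(0)$ solves $p=1+e^{-p}$ and lies in $(1,2)$. Starting from $p_1=g(0)$, all prices therefore lie in $[-4,4]$, as required.

We have $0\le\mathcal L_t''\le a^2/4$ and $t\mathcal L_t'(\theta_0)=-S_t$. If $|\Delta_t|<1$, then $\widehat\theta_t\in(0,2)$, and stationarity gives $t\mathcal L_t'(\widehat\theta_t)=-\Lambda_t$. By the mean value theorem, in every case
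\begin{equation}\label{eq:lower}
|\Delta_t|\ge\min\Big\{1,\ \frac{4|S_t-\Lambda_t|}{ta^2}\Big\}.
\end{equation}

(i) We use Stout's law of the iterated logarithm \cite{S}: a martingale $S_t$ with uniformly bounded increments, whose predictable variance $w_t$ tends to infinity, satisfies $\limsup_tS_t/\sqrt{2w_t\ln\ln w_t}=1$ almost surely. Here $\E[\xi_t^2\mid\mathcal H_{t-1}]=f(p_t-a)\ge l$, so $w_t\ge la^2t$. Thus $\limsup_tS_t/\sqrt{t\ln\ln t}>0$, which already contradicts Lemma 1 of \cite{WWSC}.

Since $\Lambda_t=o(\sqrt{t\ln\ln t})$ and $\lambda_t\to0$, inequality \eqref{eq:lower} gives $\limsup_t|\Delta_t|/\lambda_t=\infty$. So the first crossing of the envelope in \eqref{eq:claim} is an almost surely finite stopping time. Both remaining assertions follow.

(ii) Both schedules are deterministic here, with $\Lambda_t^2\ge32u^2Aa^2t$. As $\E S_t^2\le u^2a^2t$, Chebyshev's inequality gives $\Prob(|S_t|>\Lambda_t/2)\le1/(8A)<1/5$. On the complementary event, \eqref{eq:lower} gives $|\Delta_t|\ge2\lambda_t/a^2$ once $2\lambda_t\le a^2$. For $a=l/3$ this reads $\Delta_t^2\ge36\lambda_t^2/(l^2\phi_t^2)$. \qed

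\section{Proof of Theorem \ref{thm:regret}}\label{app:regret}

By Remark \ref{rem:d1}, $d=1$ and $M_t=V_t$. Put $\phi=\min_{t\le T}\phi_t\le1$, so that $V_t\ge t\phi^2$ for $t\le T$. Inequality \eqref{eq:basic} gives $l|\Delta_t|\le(|S_t|+\Lambda_t)/V_t$. With \eqref{eq:orig} and \eqref{eq:loss}, this yields
\begin{equation}\label{eq:reduce}
R_T\le\frac{C}{l^2}\Big(\frac{2u^2}{9}+\frac{32u^2AH_T}{\phi^2}+\sum_{t=2}^T\frac{x_t^2S_{t-1}^2}{V_{t-1}^2}\Big).
\end{equation}

To bound the last sum, let $B_t=V_t^{-1}+V_t^{-2}$ and $K=2/V_1$. Since $V_t\le V_{t-1}+1$ and $1+V_t^{-1}\le K$,
\begin{equation}\label{eq:weight}
B_{t-1}-B_t=\frac{x_t^2}{V_{t-1}V_t}\Big(1+\frac1{V_{t-1}}+\frac1{V_t}\Big)\ge\max\Big\{\frac{x_t^2}{V_{t-1}^2},\ \frac{x_t^2B_t^2}{K}\Big\}.
\end{equation}
So the sum in \eqref{eq:reduce} is at most $Q_T$, where $Q_n=\sum_{t=2}^n(B_{t-1}-B_t)S_{t-1}^2$. Summation by parts, with $S_0=0$, gives
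\begin{equation}\label{eq:abel}
Q_n\le\sum_{t\le n}B_t(S_t^2-S_{t-1}^2)\le u^2\sum_{t\le n}B_tx_t^2+2\sum_{t\le n}B_tS_{t-1}x_t\xi_t .
\end{equation}

Apply \eqref{eq:ville} with $h_t=B_tS_{t-1}x_t/(2uK)$ and $b=A$. By \eqref{eq:weight}, $\sum_{t\le n}h_t^2\le Q_n/(4u^2K)$. Hence, with probability at least $1-\alpha$, the last term of \eqref{eq:abel} is at most $Q_n/2+4u^2KA$ for all $n$. Since $B_tx_t^2\le2/V_t\le2/(t\phi^2)$ and $K\le2/\phi^2$, we obtain
\[
Q_T\le\frac{u^2}{\phi^2}(4H_T+16A).
\]
Insert this in \eqref{eq:reduce} and use $1\le\frac32A$:
\[
R_T\le\frac{Cu^2}{l^2\phi^2}\Big(\frac29+32AH_T+4H_T+16A\Big)\le\frac{55\,Cu^2}{l^2\phi^2}AH_T\le\frac{140\,Cu^2}{l^2\phi^2}A\ln T .
\]

For the statement in expectation, note that $B_t\le2/\phi_1^4$. So the last term of \eqref{eq:abel} is a martingale and has mean zero at $T\wedge n$. Monotone convergence gives $\E Q_T\le\E[2u^2H_T/\phi^2]$, and we conclude from \eqref{eq:reduce} in the same way. \qed

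\section{Proof of Theorem \ref{thm:high}}

Put $\phi=\min_{t_0\le t\le T}\phi_t$.

\medskip\noindent
\textbf{Part (a).} The two schedules agree up to time $T$. By \eqref{eq:loss}, \eqref{eq:gamma} and Theorem \ref{thm:oracle},
\[
\E[\rho_{t+1}\mid\mathcal D_t]\le\frac{C\Gamma\|\Delta_t\|_{V_t}^2}{2M_t}\le\frac{36\,C\Gamma s_0u^2A}{l^2\phi^2t}.
\]
Sum over $t_0\le t<T$ and use $H_T\le\frac52\ln T$.

\medskip\noindent
\textbf{Part (b).} The score may now exceed the penalty. We measure the excess in each epoch by one random variable $Z_i$, and show that the $Z_i^2$ have bounded averages. The symbol $\lesssim$ hides absolute constants.

Let $\mu=\phi_{t_0}^2$. For $i\in\mathbb Z$ define the $(\mathcal H_t)$-stopping time $\tau_i=\inf\{t\ge0:M_{t+1}\ge4^i\mu\}$. Epoch $i$ consists of the times $\tau_{i-1}<t\le\tau_i$, that is, those with $4^{i-1}\mu\le M_t<4^i\mu$. For $i\ge1$ set
\[
L_i=4+\lceil\log_4i\rceil,\qquad \sigma_i=\tau_{i-L_i},\qquad \gamma_i=2^{1-i}\sqrt{A/\mu},
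\]
\[
Z_i=\sup_{t\le\tau_i}\ \sup_{z\in\mathbb Z^d}\Big\{\sum_{\sigma_i<s\le t}\Big(\frac{\xi_s\langle x_s,\gamma_iz\rangle}{u}-\frac{\langle x_s,\gamma_iz\rangle^2}{2}\Big)-A\|z\|_1\Big\}.
\]
The variable $Z_i$ is nonnegative and $\mathcal H_{\tau_i}$-measurable.

\medskip\noindent
\emph{Step 1: the averages of $Z_i^2$.} With $q=e^{-A}=\alpha/(2d)\le1/2$,
\[
\sum_{z\ne0}q^{\|z\|_1}=\Big(\frac{1+q}{1-q}\Big)^d-1\le e^{4qd}-1\le7\alpha .
\]
So \eqref{eq:ville} and a union bound give $\Prob(Z_i>y\mid\mathcal H_{\sigma_i})\le7\alpha e^{-y}$ for $y\ge0$. It follows that $\E[Z_i^2\mid\mathcal H_{\sigma_i}]\le14$ and $\E Z_i^4\le168\alpha$.

The variable $D_i=Z_i^2-\E[Z_i^2\mid\mathcal H_{\sigma_i}]$ is orthogonal to $D_j$ whenever $j\le i-L_i$. Hence $\E(\sum_{i\le n}D_i)^2\le336\alpha nL_n$. By Chebyshev's inequality, the probability that $\sum_{i\le4^k}D_i>70\cdot4^k$ for some $k\ge0$ is at most
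\[
\frac{336\alpha}{4900}\sum_{k\ge0}(4+k)4^{-k}<\frac\alpha2 .
\]
Outside this event, rounding $n$ up to a power of $4$ gives
\begin{equation}\label{eq:avg}
\sum_{i\le n}Z_i^2\le4(70+14)n=336n\qquad\text{for all }n\ge1 .
\end{equation}

\noindent
\emph{Step 2: the data up to $\sigma_i$.} For $t\le\sigma_i$ we have $M_t\le m_i:=4^{i-L_i}\mu$. Apply \eqref{eq:ville} with $b=(i+2)A$ and $h_s=\pm x_{s,j}\sqrt{2b/m_i}$. The total failure probability is at most $2d\sum_{i\ge1}q^{i+2}\le\alpha/2$. Outside the failure event, for every $i\ge1$ and every $t$ in epoch $i$,
\begin{equation}\label{eq:old}
\|S_{\sigma_i}\|_\infty\le u\sqrt{2(i+2)Am_i}\le\tfrac13u\sqrt{AM_t},
\end{equation}
because $m_i\le M_t/(64i)$. From now on we work on the event where \eqref{eq:avg} and \eqref{eq:old} hold, which has probability at least $1-\alpha$.

\medskip\noindent
\emph{Step 3: from the lattice to all directions.} Fix $t$ in epoch $i\ge1$ and $v\in\mathbb R^d$. Round each coordinate of $v/\gamma_i$ to an adjacent integer, independently and without bias, and call the result $z$. Then $\|z\|_1$ has mean $\|v\|_1/\gamma_i$, and $\gamma_iz_j$ has variance at most $\gamma_i|v_j|$. Averaging over $z$ in the definition of $Z_i$ gives
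\[
\frac{\langle S_t-S_{\sigma_i},v\rangle}{u}\le Z_i+\frac12\|v\|_{V_t}^2+\Big(\frac{\gamma_iM_t}{2}+\frac{A}{\gamma_i}\Big)\|v\|_1 .
\]
By \eqref{eq:line}, the last coefficient is at most $\frac32\sqrt{AM_t}$. Add \eqref{eq:old} and use $\frac32+\frac13\le\frac{4\sqrt2}{3}$. Then replace $v$ by $\beta v$, divide by $\beta$, and take the infimum over $\beta>0$. The result is
\begin{equation}\label{eq:split}
\langle S_t,v\rangle\le\tfrac13\Lambda_t\|v\|_1+u\sqrt{2Z_i}\,\|v\|_{V_t}\qquad\text{for all }v\in\mathbb R^d .
\end{equation}

\noindent
\emph{Step 4: the loss at one step.} Let $T$ be admissible and $t_0\le t\le T$. Applying the restricted eigenvalue condition to a coordinate vector gives $M_t\ge t\phi^2$ and $M_t\ge M_{t_0}\ge\mu$. So $t$ lies in an epoch $i\ge1$. By \eqref{eq:basic} and \eqref{eq:split},
\[
l\|\Delta_t\|_{V_t}^2\le u\sqrt{2Z_i}\,\|\Delta_t\|_{V_t}+\tfrac13\Lambda_t\big(4\|\Delta_{t,J}\|_1-2\|\Delta_{t,J^c}\|_1\big).
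\]
If $\|\Delta_{t,J^c}\|_1\le3\|\Delta_{t,J}\|_1$, then \eqref{eq:gamma} applies to $\Delta_t$, and $\mathrm{RE}_t$ gives
\[
l\|\Delta_t\|_{V_t}\le u\sqrt{2Z_i}+\tfrac43\Lambda_t\sqrt{s_0/(t\phi^2)} .
\]
Otherwise the term containing $\Lambda_t$ is at most $-\Lambda_t\|\Delta_t\|_1/6$. Since $u\sqrt{2Z_i}\,w-lw^2\le u^2Z_i/(2l)$ for all real $w$, we then have
\[
|\langle x_{t+1},\Delta_t\rangle|\le\|\Delta_t\|_1\le\frac{3u^2Z_i}{l\Lambda_t}.
\]
In both cases, \eqref{eq:loss} together with $Z_i\le1+Z_i^2$, $M_t\ge t\phi^2$ and $A\ge\ln2$ gives
\begin{equation}\label{eq:step}
\E[\rho_{t+1}\mid\mathcal D_t]\lesssim\frac{C\Gamma u^2}{l^2}\Big(\frac{s_0A}{t\phi^2}+\frac{Z_i^2}{M_t}\Big).
\end{equation}

\noindent
\emph{Step 5: summation.} Epoch $i$ contains at most $\min\{4^i\mu/\phi^2,T\}$ times from $[t_0,T]$, each with $M_t\ge4^{i-1}\mu$. Since $\mu\ge\phi^2$, the sum of $1/M_t$ over these times is at most $4\phi^{-2}\min\{1,4^{-i}T\}$. With $n=\lceil\log_4T\rceil$, inequality \eqref{eq:avg} gives
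\[
\sum_{i\ge1}Z_i^2\min\{1,4^{-i}T\}\le336\Big(n+\sum_{r\ge1}(n+r)4^{-r}\Big)\lesssim\ln T .
\]
Summing \eqref{eq:step} over $t_0\le t<T$ completes the proof. \qed

\end{document}
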